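# The Exact Mistake Exponent of Dual Averaging for Minimum-Risk Training with Zero-One Costs on Separable N-Best Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the mistake bound of voted regularized dual averaging (VRDA) extends to Bayes risk, the non-convex loss behind its best translation results. We consider zero-one costs and linearly separable lists of at most $N$ candidates, with radius-to-margin ratio $\kappa$. Let $L$ solve $Le^{L+1}=N-2$, and let $\Gamma=(N-1)e^{L(\kappa-1)/2}$. For $N\ge3$ and $\kappa\ge30$, optimally tuned VRDA makes $\Gamma^{1+o(1)}$ mistakes in the worst case, which is exponential in $\kappa$ even for three candidates. The lower bound holds for every deterministic method that takes gradient steps of a size fixed before the current sample is seen, even if it may rescale its weights at will. Without rescaling, as in plain stochastic gradient descent (SGD), the optimum is $\Gamma^{2+o(1)}$ as $\kappa\to\infty$. We also find the exponent of the largest safe $L_1$ penalty, and give a distribution on which unregularized VRDA needs exponentially many independent samples to reach test error below $25/\kappa$.

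## 1 Introduction

Minimum-risk training fits a log-linear model by descending the expected cost of its candidates. It is a standard approach in machine translation (Smith and Eisner 2006; He and Deng 2012). When the cost only records whether a candidate is correct, it is the exact softmax policy gradient with a binary reward.

Gao et al. (2013) introduced VRDA, which runs regularized dual averaging (Xiao 2010) on the misranked samples only. For the hinge loss, on separable data and under mild regularization, they bound the number of mistakes by $O(R^2/\gamma^2)$, where $R$ is the radius of the data and $\gamma$ the margin. They stress that the number of candidates does not enter the bound. Their best translation results, however, use Bayes risk, for which they note that no guarantee is available.

In this paper we give a guarantee for zero-one costs and show that its exponent cannot be improved. With two candidates, the bound $O(R^2/\gamma^2)$ survives. With three or more, weakly regularized VRDA still converges on separable data, but the worst case is exponential in $R/\gamma$. For long lists and $R/\gamma\ge30$, it is roughly $N^{(R/\gamma+1)/2}$ under the best tuning.

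No deterministic schedule of step sizes and weight decay has a smaller exponent, even if it adapts to all earlier samples. For small margins, the best such schedule for plain SGD has twice the exponent. Dual averaging and SGD, whose bounds have the same order for the hinge loss, are therefore separated by Bayes risk.

We then give two examples. In the first, the exponential cost appears with independent samples and survives voting. In the second, three cost levels prevent convergence altogether, so some restriction on the costs is necessary.

## 2 Notation and Background

A sample is a list of at most $N$ candidates with feature vectors $\phi(y)$. One candidate is the oracle $y^*$. A predictor $w$ selects the candidate maximizing $w^T\phi(y)$, and makes a *mistake* if this is not $y^*$. We identify a list with the multiset of differences $z_y=\phi(y^*)-\phi(y)$, $y\ne y^*$. Unmarked norms are Euclidean.

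Ties go to the candidate listed first. Our constructions list the oracle last, so that a mistake occurs exactly when some $w^Tz_y\le0$. Our upper bounds hold for any tie rule.

**Assumption 1** *There is a vector $u$ with $\|u\|=1/\gamma$ such that $u^Tz_y\ge1$ and $\|z_y\|\le R$ for all samples and all $y\neq y^*$.*

We write $\kappa=R/\gamma$ and scale the features so that $R=1$ and $\|u\|=\kappa$. A list satisfying these inequalities is called *legal*.

Let $P_w(y)\propto\exp w^T\phi(y)$. Bayes risk is $\sum_yP_w(y)\,\mathrm{cost}(y)$. Except in Section 5, the oracle costs 0 and every other candidate costs 1. The loss is then $1-P_w(y^*)$, and its gradient $g$ satisfies

$$-g=a\bar z,\qquad Z=\sum_{y\ne y^*}e^{-w^Tz_y},\qquad a=\frac{Z}{(1+Z)^2},\qquad \bar z=\frac1Z\sum_{y\ne y^*}e^{-w^Tz_y}z_y. \tag{1}$$

Our bounds use three quantities, defined by

$$Le^{L+1}=N-2,\qquad H=1+L\kappa,\qquad \Gamma=(N-1)\,e^{L(\kappa-1)/2}. \tag{2}$$

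Thus $L=0$ for $N=2$, $L=0.278\ldots>1/3.6$ for $N=3$, and $L\sim\ln N$ for large $N$. Since $N-1\ge e^L$, we have $\ln\Gamma\ge L(\kappa+1)/2$. For $N\ge3$, each of $L$, $\kappa$ and $H$ is therefore $O(\ln\Gamma)$. Unless stated otherwise, $o(1)$ refers to $\Gamma\to\infty$.

## 3 Dual Averaging with Bayes Risk

This section defines the algorithms, discusses earlier work, and states the main results. The proofs are in the appendices.

### 3.1 The Algorithms

VRDA starts at $w_1=0$ and has parameters $\eta>0$ and $\lambda\ge0$. Let $a_k\bar z_k$ be the vector (1) at the $k$-th mistake. After that mistake, VRDA sets

$$S_k=\sum_{j\le k}a_j\bar z_j,\qquad v_k=\mathrm{shrink}(S_k,\lambda k),\qquad w_{k+1}=v_k/\beta_k,\qquad\beta_k=\eta\sqrt k. \tag{3}$$

Here $\mathrm{shrink}(s,t)=\mathrm{sign}(s)(|s|-t)_+$ in each coordinate. At test time the predictors vote, weighted by their survival times. We denote the number of training mistakes by $M$.

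A *rescaled gradient method* starts at $w_1=0$ and updates on each mistake by

$$w_{k+1}=\rho_k\,(w_k-\alpha_kg_k). \tag{4}$$

The step size $\alpha_k\ge0$ is any deterministic function of $N$, $\kappa$ and the earlier samples. The factor $\rho_k\ge0$ may also depend on the current sample. This class contains VRDA with $\lambda=0$, dual averaging with any other schedule, and SGD with weight decay or with projection onto a ball around the origin. *Plain SGD* is the case $\rho_k\equiv1$.

In the proofs of the lower bounds for this class, every sample is a mistake. Those bounds therefore also apply to methods that update on all samples.

### 3.2 Comparisons with Related Work

The closest results are the mistake bounds of Gao et al. (2013) and Xu et al. (2013), which follow the voted perceptron analyses of Freund and Schapire (1999) and Collins (2002). They are derived from regret bounds and need a convex loss. Our upper bounds start instead from Novikoff's (1962) comparison of $u^Tw$ with $\|w\|$.

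Gradient descent through a saturating output can fail on separable binary data (Wittner and Denker 1987; Brady et al. 1989). Sontag and Sussmann (1991) restored convergence by not penalizing outputs that are already good enough. Updating only on mistakes plays a similar role here.

Softmax saturation (Mei et al. 2020) and interference between contexts (Schaul et al. 2019) are known causes of plateaus in policy gradient, and our constructions use both. Li et al. (2021) proved an exponential lower bound for tabular decision processes with a long horizon. Our samples involve one decision and at most three features. Lin et al. (2025) study asymptotic convergence on a single list with distinct rewards.

Under a margin condition, Mousavi-Hosseini and Erdogdu (2026) obtain a nearly optimal $\tilde O(N\kappa^2)$ expected mistakes from bandit feedback. They use an off-policy update that drops or clips the importance weights. Our results show that following the true gradient can be exponentially worse, even when the whole labeled list is available.

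Finally, the softmax inequality that produces the constant $L$ appears in the analysis of self-attention by Kim et al. (2021).

### 3.3 Formal Properties

We address four questions:

1. Does VRDA converge under Bayes risk, and after how many mistakes?
2. Can other step sizes do better?
3. How large can the $L_1$ penalty be?
4. Does dual averaging gain anything over plain SGD?

**Theorem 1** *Let $N\ge2$, $\eta>0$, and*

$$K=10^5\,\kappa^2\left(\eta^{-2}+\eta^2\Gamma^2\right)e^{6\sqrt H}.$$

*If $\lambda\|u\|_1\le\eta/\sqrt K$, then VRDA with zero-one Bayes risk makes fewer than $K$ mistakes on any sequence satisfying Assumption 1, over any number of epochs.*

For $N=2$ and $\eta=1$, this is $O(\kappa^2)$. For $N\ge3$ and $\eta=\Gamma^{-1/2}$, it is $\Gamma e^{O(\sqrt{\ln\Gamma})}=\Gamma^{1+o(1)}$. The next theorem answers the second question by showing that this exponent is optimal.

**Theorem 2** *Let $N\ge3$ and $\kappa\ge30$. For every rescaled gradient method with zero-one Bayes risk, there is a sequence in $\mathbb R^3$ satisfying Assumption 1 on which*

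$$M\ge\frac{\Gamma}{40(\kappa+L)}.$$

Shrinkage is not a rescaling, so the case $\lambda>0$ needs its own statement.

**Theorem 3** *Let $N\ge3$, $\kappa\ge30$, $\eta>0$ and $\lambda\ge0$. There is a sequence in $\mathbb R^2$ satisfying Assumption 1 on which VRDA with zero-one Bayes risk has*

$$M\ge\max\left\{\frac{\Gamma}{40(\kappa+L)},\ \frac{\eta^2\Gamma^2}{2500}\right\}.$$

*If $\lambda\ge1/\Gamma$, there is an infinite such sequence on which every prediction is a mistake.*

For every $\eta\ge\Gamma^{-1/2}$, Theorems 1 and 3 answer the third question with two cases.

*The weak regularization case.* If $\lambda\|u\|_1\le\eta/\sqrt K=\Gamma^{-1-o(1)}$, the worst case is $\eta^2\Gamma^{2+o(1)}$ mistakes.

*The strong regularization case.* If $\lambda\ge1/\Gamma$, there is no finite bound, even when $\|u\|_1\le\sqrt2\kappa=\Gamma^{o(1)}$.

The critical value of $\lambda\|u\|_1$ is thus $\Gamma^{-1+o(1)}$. For the hinge loss, any value below 1 is safe (Gao et al. 2013).

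We turn to the fourth question.

**Theorem 4** *Let $N\ge3$ and $\kappa\ge30$. For every step size rule of plain SGD with zero-one Bayes risk, there is a sequence in $\mathbb R^3$ satisfying Assumption 1 on which*

$$M\ge\frac{e^{L(\kappa-21)}}{20\kappa}.$$

*Conversely, the constant step size $8/\kappa$ gives $M\le e\kappa^2H\Gamma^2$ under Assumption 1. Both bounds are $\Gamma^{2+o(1)}$ as $\kappa\to\infty$, uniformly in $N$.*

The factor of two in the exponent has a geometric explanation. On a mistake, $w^T\bar z$ can be as large as $L$. With three candidates, an update can therefore lengthen $w$ without correcting it, and a long, badly aimed $w$ has exponentially small gradients on other lists. Plain SGD can be led close to the boundary of the ball with center $Lu$ and radius $L\kappa$. Dual averaging continually contracts $w$, and can only be held in the ball of half that radius, with center $Lu/2$.

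The restriction on $\alpha_k$ in (4) cannot be dropped. The sample-dependent step $\alpha_k=L/P_{w_k}(y^*)$ turns Bayes risk into log loss. Each update then adds $t\bar z$ with $L/2\le t\le L$. Lemma 1 in Appendix A gives $ML/2\le u^Tw\le\kappa\sqrt{3ML^2}$, so $M\le12\kappa^2$.

## 4 Reranking with Independent Samples

For i.i.d. data and one pass, the vote of the predictors in force after $0,1,\dots,m$ samples has expected error at most $2E[M]/(m+1)$, where $M$ counts mistakes on $m+1$ samples (Freund and Schapire 1999; Collins 2002). Under the conditions of Theorem 1, this gives the generalization bound $2K/(m+1)$.

The sequences in Theorems 2–4 are tailored to the learner, so one might hope for a polynomial bound here. The following distribution rules this out. Let $\kappa\ge400$, $\nu=200/\kappa$ and $\varepsilon=1/100$.

| List | Difference vectors | Probability |
|---|---|---|
| A | $\nu(0,\varepsilon,0)$, and $N-2$ copies of $\nu(1,\varepsilon,0)$ | $1/2-\nu/8$ |
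| B | $N-1$ copies of $\varepsilon(-1,-1,1)$ | $\nu/8$ |
| C | $(1,\varepsilon,0)/2$ | $1/2$ |

Table 1. A hard distribution. It depends on neither $\eta$ nor $m$.

The vector $(0,100,150)/\nu$ has inner product at least 1 with every vector in Table 1, and its norm is below $\kappa$. After scaling it up, Assumption 1 holds.

**Theorem 5** *Let $N\ge3$, $\kappa\ge400$ and $c=1/(4\cdot10^6)$. Run VRDA with zero-one Bayes risk, $\lambda=0$ and any $\eta>0$ for one pass over $m\le N^{c\kappa}/16$ independent samples from Table 1. With probability at least $1/4$, every predictor it produces misranks B. The voted and averaged predictors then have test error at least $25/\kappa$.*

With the hinge loss, the same algorithm has expected error $O(\kappa^2/m)$ on this distribution. We have not optimized $c$, and we do not determine the exact exponent for independent samples.

## 5 Reranking with Graded Costs

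Costs such as sentence-level BLEU take more than two values. Lin et al. (2025) showed that policy gradient can fail from a bad starting point even when the rewards are linear in the features. The following variant of their observation starts from zero and allows shrinkage.

Take one list with features $\phi_0=(-1,1)$, $\phi_1=(8,0)$, $\phi_2=(0,0)$ and costs $0$, $1/3$, $1$. The cost equals $1-u^T\phi/12$ for $u=(1,13)$, so a linear model ranks the list perfectly. With $p_i$ the model probabilities,

$$-g=A\phi_1+B\phi_0,\qquad A=\tfrac23p_1p_2-\tfrac13p_0p_1,\qquad B=\tfrac13p_0p_1+p_0p_2.$$

On the cone $w^{(1)}\ge w^{(2)}\ge0$ we have $p_0\le p_2\le p_1$. Hence the prediction is a mistake and $0\le B\le4A$, so $-g=(8A-B,\,B)$ lies in the cone. The cone contains 0 and is closed under addition, nonnegative scaling and shrinkage.

VRDA therefore misranks this list forever, for all $\eta$ and $\lambda$, and so does every method (4). Theorem 1 has no extension to general costs under separability alone.

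## 6 Conclusion

For zero-one Bayes risk on separable lists with $N\ge3$ and $\kappa\ge30$, the best mistake bound of VRDA is $\Gamma^{1+o(1)}$. No rescaled gradient method has a smaller exponent, and plain SGD has twice the exponent as the margin tends to zero. The polynomial dependence on the margin and the independence of the list length are both lost when the hinge loss is replaced by Bayes risk. The exact exponents for independent samples and for randomized step sizes remain open.

## Appendix A. The Proof of Theorem 1

We show that the predictors are, on average, not far outside the ball with center $Lu/2$ and radius $L\kappa/2$. Their gradients are then too large for the mistakes to continue.

**Lemma 1** *If $w$ makes a mistake on a legal list, then*

$$\|\bar z\|\le1,\qquad u^T\bar z\ge1,\qquad w^T\bar z\le L,\qquad \frac{e^{w^T\bar z}}{4(N-1)}\le a\le\frac14.$$

*Proof.* The first two claims hold because $\bar z$ is a convex combination of the $z_y$.

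Put $s_y=w^Tz_y$, so that $Z(w^T\bar z-L)=\sum_ye^{-s_y}(s_y-L)$. Some $s_y$ is nonpositive, and its term is at most $-L$. Every other term is at most $\max_se^{-s}(s-L)=e^{-L-1}$. The sum is thus at most $(N-2)e^{-L-1}-L=0$.

Finally, $Z\ge1$ gives $1/(4Z)\le a\le1/4$, and Jensen's inequality gives $e^{w^T\bar z}\le(N-1)/Z$. ∎

Suppose that $M\ge K$. Define

$$k_0=\left\lceil\kappa^2/\eta^2+\big(305\,\eta\kappa\Gamma e^{\sqrt H}\big)^2\right\rceil,\qquad k_1=\left\lceil k_0e^{4\sqrt H}\right\rceil.$$

The quantity in the first ceiling is at least 610, and $1.02\cdot305^2<10^5$. Hence $k_1+1\le K$. All indices below are at most $k_1+1$. Set

$$\ell=L+\frac1\kappa=\frac H\kappa,\qquad X_k=u^TS_k,\qquad \xi_k=\frac{X_k}{\beta_k},\qquad r_k=\|w_{k+1}\|,$$

$$V_k=r_k^2-2\ell\xi_k,\qquad Q_k=r_k^2-\ell\xi_k.$$

### A.1 Bounds on the accumulated gradient

The norm $\|v_k\|$ is the distance from $S_k$ to the cube $\{s:\|s\|_\infty\le\lambda k\}$. This cube contains $S_{k-1}-v_{k-1}$, so $\|v_k\|\le\|v_{k-1}+a_k\bar z_k\|$. Lemma 1 gives $a_k\le X_k-X_{k-1}$ and, with $\beta_0=0$,

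$$\|v_k\|^2-\|v_{k-1}\|^2\le\left(2L\beta_{k-1}+\tfrac14\right)(X_k-X_{k-1}). \tag{A.1}$$

For $k\ge k_0$ we have $\beta_k\ge\kappa$, and so $2L\beta_k+\frac14\le2\ell\beta_k$. Summing (A.1) shows that $r_k^2\le2\ell\xi_k$ for these $k$.

The condition on $\lambda$ gives

$$\xi_k\le u^Tw_{k+1}+\lambda k\|u\|_1/\beta_k\le u^Tw_{k+1}+1. \tag{A.2}$$

For $k\ge k_0$, it follows that $\xi_k\le\kappa\sqrt{2\ell\xi_k}+1\le\xi_k/2+\kappa H+1$. It also follows that $V_k\ge r_k^2-2Hr_k-2\ell$. Therefore

$$\sum_{j\le k}a_j\le X_k\le4\kappa H\eta\sqrt k,\qquad -H^2-2H\le V_k\le0. \tag{A.3}$$

Split $k_0<k\le k_1$ into the blocks $2^ik_0\le k-1<2^{i+1}k_0$. In block $i$ we have $k+1\le2^{i+2}k_0$, so (A.3) yields

$$\sum_{k=k_0+1}^{k_1}\frac{a_{k+1}}{k-1}\le\sum_{i\ge0}\frac{4\kappa H\eta\sqrt{2^{i+2}k_0}}{2^ik_0}\le\frac{28\kappa H\eta}{\sqrt{k_0}}. \tag{A.4}$$

### A.2 The effect of averaging

For $k>k_0$, (A.1) implies

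$$\|v_k\|^2-2\ell\beta_{k-1}X_k\le\|v_{k-1}\|^2-2\ell\beta_{k-1}X_{k-1}.$$

Divide by $\beta_{k-1}^2$, and use $\xi_k\ge0$ and $\sqrt{k/(k-1)}\le1+\frac1{2(k-1)}$. This gives $V_k+Q_k/(k-1)\le V_{k-1}$. By (A.3),

$$\sum_{k=k_0+1}^{k_1}\frac{Q_k}{k-1}\le H^2+2H. \tag{A.5}$$

Let $w=w_{k+1}$. By (A.2), $\|w-\ell u/2\|^2\le H^2/4+Q_k+\ell$. Since $t\le H/4+t^2/H$ for all $t$, we get $\|w-\ell u/2\|\le H/2+Q_k/H+1/\kappa$. Consequently,

$$w^T\bar z_{k+1}\ge\frac\ell2-\left\|w-\frac{\ell u}2\right\|\ge-\frac{L(\kappa-1)}2-1-\frac{Q_k}H.$$

Lemma 1 now gives

$$4e\,\Gamma e^{\sqrt H}a_{k+1}\ge e^{\sqrt H-Q_k/H}\ge1+\sqrt H-Q_k/H.$$

Divide by $k-1$, sum over $k_0<k\le k_1$, and apply (A.4) and (A.5). Since $112e<305$,

$$(1+\sqrt H)\ln\frac{k_1}{k_0}\le H+2+\frac{112e\,\Gamma e^{\sqrt H}\kappa H\eta}{\sqrt{k_0}}\le2H+2\le4H.$$

The left side is at least $4\sqrt H+4H$. This contradiction proves Theorem 1. ∎

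## Appendix B. The Proofs of Theorems 2–4

Let $N\ge3$ and $\kappa\ge30$, and fix $u$ with $\|u\|=\kappa$. We choose each list after inspecting the learner's state, including its next step size. The learner is deterministic, so this defines a fixed sequence.

Write the current predictor as $w=r\hat w$, with $r\ge0$ and $\|\hat w\|=1$. When $w=0$, we may choose $\hat w$. Let $\theta$ be the angle between $\hat w$ and $u$, and write

$$u=h\hat w+h'f,\qquad h=\kappa\cos\theta,\qquad h'=\kappa\sin\theta,$$

where $f\perp\hat w$ is a unit vector. We use repeatedly that adding a vector of length $t<r$ turns $w$ by at most $\arcsin(t/r)\le\pi t/(2r)$.

### B.1 Three kinds of lists

The following lemma is a converse to the bound $w^T\bar z\le L$.

**Lemma 2** *Suppose $h'\ge9$. If $u^Td=1$, $\|d\|\le1/9$ and $w^Td\le L$, then there is a legal list on which $w$ makes a mistake and $\bar z=d$.*

*Proof.* Consider the equation $(N-2)\sigma=e^{(1+\sigma)w^Td}$. At $\sigma=0$ the left side is smaller. At $\sigma=1/L$ it equals $e^{L+1}$, which is at least the right side. So there is a solution $\sigma\in(0,1/L]$.

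Take $z'=f/h'$ and $N-2$ copies of $z''=(1+\sigma)d-\sigma z'$. Both vectors have inner product 1 with $u$. Both have norm at most $(1+2\sigma)/9<1$, since $\sigma<3.6$.

As $w^Tz'=0$, the prediction is a mistake. In (1), $z'$ has weight 1 and the copies of $z''$ have total weight $1/\sigma$. Hence $\bar z=(\sigma z'+z'')/(1+\sigma)=d$. ∎

Let $\chi=\arccos(1/\kappa)$. We use three kinds of legal lists.

**Push.** If $h,h'\ge9$ and $r\le Lh$, apply Lemma 2 with $d=\hat w/h$. The gradient step does not change $\hat w$.

**Stall.** Take $N-1$ copies of the unit vector $z=\cos(\theta+\chi)\hat w+\sin(\theta+\chi)f$, for which $u^Tz=1$. If $\pi/2\le\theta+\chi\le\pi$, the prediction is a mistake, the gradient step turns $w$ toward $u$, and

$$a\le\frac1Z=\frac{e^{r\cos(\theta+\chi)}}{N-1}. \tag{B.1}$$

**Reset.** In $\mathbb R^3$, for any $c\in[1,h']$ there is a unit vector $z\perp\hat w$ with $u^Tz=c$. The list $\{z\}$ causes a mistake with $a=1/4$. We use it only when $r>0$ and $\alpha\ge12r$, so that $s=\alpha/(4r)\ge3$. The gradient step leads to $r(\hat w+sz)$. This increases $r$ and replaces $h$ by

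$$\frac{h+sc}{\sqrt{1+s^2}}. \tag{B.2}$$

For $c=1$, (B.2) is at most $\kappa/3+1\le\kappa/2$. For $c=h'$ and $h\ge0$, it is at least $\min(h,h')$.

Now define

$$\theta^*=\frac{\pi-\chi}2=\frac\pi4+\frac12\arcsin\frac1\kappa,\qquad\delta=\frac1{\kappa+L},\qquad I=[\theta^*-\delta,\ \theta^*].$$

For $\theta\in I$ we have $\pi/2-\theta^*\le\theta\le\theta^*$, and so $\min(h,h')\ge\kappa\cos\theta^*\ge\kappa/2$. If also $r\ge Lh$, then

$$r\cos(\theta+\chi)\le L\kappa\cos\theta\cos(\theta+\chi)=\frac L2\big(1-\kappa\cos2(\theta^*-\theta)\big)\le-\frac{L(\kappa-1)}2+L\kappa(\theta^*-\theta)^2.$$

Since $L\kappa\delta^2\le1/4$, a stall in this situation has

$$a\le2/\Gamma,\qquad\text{and}\qquad a\le1/\Gamma\ \text{ if }\theta=\theta^*. \tag{B.3}$$

### B.2 Analysis for rescaled gradient methods

The first sample is always a mistake, so we may assume $\delta\Gamma/40>1$. Start with $\theta=\theta^*$. While $\theta\in I$, proceed as follows.

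- If $r\le Lh$, push. The angle is unchanged.
- If $r>Lh$ and $\alpha\ge12r$, reset. By continuity in $c$, we can make (B.2) equal to $\kappa\cos\theta^*$. The angle returns to $\theta^*$.
- If $r>Lh$ and $\alpha<12r$, stall. By (B.3), the step has length at most $24r/\Gamma$. The angle decreases by at most $40/\Gamma$.

Rescaling does not change the direction; if $\rho_k=0$, we keep the same $\hat w$. After $j\le\delta\Gamma/40$ rounds, $\theta$ is therefore still in $I$, and round $j+1$ is also a mistake. This proves Theorem 2. ∎

### B.3 Analysis for VRDA with shrinkage

Take $u=\kappa(\cos\theta^*,\sin\theta^*)$, and choose $\hat w=(1,0)$ whenever $w=0$. The first list is $\{(1,0)\}$, which gives $S_1=(1/4,0)$. Afterwards, push if $r\le Lh$ and stall otherwise.

This is possible as long as $\hat w$ has polar angle in $[0,\delta]$. The stall vector is then always $(-\cos\theta^*,\sin\theta^*)$.

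*The case $\lambda\ge1/\Gamma$.* We claim that $S_k^{(1)}\ge-\lambda$ and $0\le S_k^{(2)}\le\lambda k$ for all $k$. These inequalities make $w_{k+1}$ a nonnegative multiple of $(1,0)$, so $\theta=\theta^*$. A push preserves them. A stall occurs only if $S_k^{(1)}>0$, and has $a\le1/\Gamma\le\lambda$, so it preserves them too. The mistakes never stop.

*The case $\lambda<1/\Gamma$.* Charge $\pi/(\Gamma\|v_k\|)$ to a stall in round $k+1$. We claim that, while the total charge is at most $\delta$, both coordinates of $S$ are nonnegative and the polar angle of $\hat w$ lies between 0 and the total charge.

If $v_k=0$, the next list is a push along $(1,0)$, and the claim persists. Otherwise, let $p=v_k+a_{k+1}\bar z_{k+1}$. By (B.3), its polar angle $\psi$ lies between 0 and the new total charge. Since $S_{k+1}^{(1)}=p^{(1)}+\lambda k>0$ and $\tan\psi\le1$,

$$v_{k+1}^{(1)}=(p^{(1)}-\lambda)_+,\qquad 0\le v_{k+1}^{(2)}\le(p^{(2)}-\lambda)_+\le v_{k+1}^{(1)}\tan\psi.$$

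Shrinkage thus cannot increase the angle, and the claim follows. It remains to bound the charge over the first $\lfloor n\rfloor$ rounds, for two values of $n$.

- Let $n=\delta\Gamma/40$. For $k\le n$ we have $v_k^{(1)}\ge1/4-3k/\Gamma\ge1/8$. The charge is at most $8\pi n/\Gamma<\delta$.
- Let $n=\eta^2\Gamma^2/2500$. At a stall, $\|v_k\|\ge Lh\beta_k\ge L\kappa\eta\sqrt k/2$. The charge is at most $4\pi\sqrt n/(\Gamma L\kappa\eta)=4\pi/(50L\kappa)$. This is below $\delta$, because $1/L+1/\kappa<3.7$.

In both cases the first $\lfloor n\rfloor+1$ rounds are mistakes. This proves Theorem 3. ∎

### B.4 Analysis for plain SGD

The lower bound uses three phases in which every round is a mistake. If one of the first two phases never ends, we are done. Since $u^Tw$ never decreases, $h$ stays positive. Let $\Phi=2Lu^Tw-\|w\|^2=2Lhr-r^2$.

*Phase 1.* Choose $\hat w$ with $h=13$, and push until $r>13L$. Then

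$$r\ge13L,\qquad\Phi\le169L^2. \tag{B.4}$$

*Phase 2.* This phase lasts while $h<\kappa/\sqrt2$, so $h'\ge13$. If $\alpha\ge12r$, reset with $c=1$. Otherwise, apply Lemma 2 with

$$d=\frac Lr\hat w+\frac{1-Lh/r}{h'}f.$$

Here $u^Td=1$ and $w^Td=L$. By (B.4), $Lh\le r$, and so $\|d\|\le\sqrt2/13<1/9$.

Neither step decreases $r$. A step $td$ changes $\Phi$ by $-t^2\|d\|^2$. A reset step $tz$ has $t\ge3r$ and changes $\Phi$ by $2Lt-t^2\le0$. Hence (B.4) is preserved.

A reset leaves $h\le\kappa/2$. A step $td$ has $t\le3r$, so it raises $h=u^Tw/r$ by at most 3. When the phase ends, we therefore have

$$h\le\kappa/\sqrt2+3,\qquad r\ge2Lh-169L^2/r\ge L(\sqrt2\kappa-13).$$

*Phase 3.* Reset with $c=1$ if $\alpha\ge12r$, and stall otherwise. Put $\zeta=e^{-L(\kappa-21)}$. We may assume $20\kappa\zeta<1$, since the bound is otherwise trivial. We show that

$$h\le\kappa/\sqrt2+4,\qquad r\ge L(\sqrt2\kappa-15) \tag{B.5}$$

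holds after any $j\le1/(20\kappa\zeta)$ rounds of this phase.

Under (B.5) and $\kappa\ge30$, we have $h'\ge\kappa/\sqrt2-5$. Hence

$$-r\cos(\theta+\chi)\ge r\,\frac{h'-2}\kappa\ge L(\sqrt2\kappa-15)\left(\frac1{\sqrt2}-\frac7\kappa\right)\ge L(\kappa-21).$$

By (B.1), a stall moves $w$ by at most $12\zeta r$. It multiplies $r$ by at least $1-12\zeta$ and raises $h$ by at most $19\kappa\zeta$. A reset increases $r$ and leaves $h\le\kappa/2$. Over $j$ rounds, $h$ thus rises by at most 1, and $r$ loses at most a fraction $1/\kappa$. This proves (B.5), and with it the lower bound.

For the upper bound, take $\alpha=8/\kappa$ and $\ell=L+1/\kappa$. By Lemma 1, an update changes $\|w-\ell u\|^2$ by at most $\alpha a(2L-2\ell+\alpha/4)=0$. So $\|w-\ell u\|\le H$ throughout.

It follows that $w^T\bar z\ge\ell-H\ge-L(\kappa-1)-1$, and hence $a\ge1/(4e\Gamma^2)$ on every mistake. Since $\alpha\sum_ka_k\le u^Tw\le2\kappa H$, we obtain $M\le e\kappa^2H\Gamma^2$.

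Finally, $\ln(N-1)=O(L)$ for $N\ge3$, so $2\ln\Gamma=L(\kappa+O(1))$. This gives the last statement of Theorem 4. ∎

## Appendix C. The Proof of Theorem 5

Condition on the first sample being C, which has probability $1/2$. This sample is a mistake and sets $S=(1,\varepsilon,0)/8$. From then on, write

$$S=(p-b,\ q-b,\ b),$$

where $b(-1,-1,1)$ is the total contribution of B. Initially $p=1/8$, $q=1/800$ and $b=0$, and all three quantities are nondecreasing. Define

$$D=(b-q)_+,\qquad\Pi=e^{-200b}\left(2+e^{400D}\right).$$

Initially $\Pi=3$. We stop the process when $\Pi\ge6$ or when the $m$ samples are used up.

### C.1 List B is misranked while $\Pi<6$

We prove by induction that

$$25q+\tfrac3{32}\le p\le100q. \tag{C.1}$$

This holds initially. Suppose it holds now and $\Pi<6$. Then $D<b/2+0.0045$, so $q\ge b/2-0.0045$ and $p\ge10q+3/32\ge5b$. Consequently,

$$S^{(1)}\ge\max\{4b,\ 1/10\},\qquad S^{(2)}\ge-S^{(1)}/4,\qquad S^{(3)}\le S^{(1)}/4. \tag{C.2}$$

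Let $\omega=w^{(1)}>0$. By (C.2), list C is ranked correctly. List B is a mistake, with $w^Tz\le-\varepsilon\omega/2$. List A is a mistake exactly when $q\le b$.

Only an update on A changes $p$ and $q$. It adds $a\nu(\tau,\varepsilon)$ to $(p,q)$, where $\tau=(N-2)/(N-2+e^{\nu\omega})$. This preserves (C.1) if $\tau\ge1/4$, and so it suffices to show that $\nu\omega\le\ln N$ at every such update.

Let $\omega_0=(\ln N)/(100\nu)$, so that the hypothesis on $m$ reads $m\le e^{\varepsilon\omega_0/2}/16$. Consider an update on A, and let $\beta$ be the current divisor in (3). At this time $b\ge q\ge1/800$. The earlier updates on B made with $\omega>\omega_0$ have added at most

$$m\varepsilon e^{-\varepsilon\omega_0/2}\le1/1600\le b/2$$

to $b$. Some earlier update on B was therefore made with $\omega\le\omega_0$. Take the last one, and let $s$ be the value of $S^{(1)}$ just before it. The divisor is nondecreasing, so $s\le\omega_0\beta$. By (C.2), the value of $b$ just after that update was at most $s/4+1/400\le s/2$.

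The current value thus satisfies $b\le\omega_0\beta/2+b/2$, that is, $b\le\omega_0\beta$. Hence

$$\omega\le p/\beta\le100q/\beta\le100b/\beta\le100\,\omega_0=(\ln N)/\nu.$$

This completes the induction.

### C.2 The stopped process is a supermartingale

Fix a state before stopping. Let $a_A$ and $a_B$ be the values of $a$ for the two lists at the current $w$, and put $F=e^{-200b}(e^{400D}-1)$.

A sample B raises $b$ by $\varepsilon a_B$, and raises $D$ by at most the same amount. With $x=2a_B\le1/2$, the change in $\Pi$ is at most

$$e^{-200b}\left(2e^{-x}+e^x-3\right)+F(e^x-1)\le4a_BF.$$

If $D=0$, then $F=0$ and no sample increases $\Pi$.

If $D>0$, a sample A is a mistake and raises $q$ by $\nu\varepsilon a_A$. This multiplies $e^{400D}-1$ by at most $e^{-4\nu a_A}\le1-2\nu a_A$, and so lowers $\Pi$ by at least $2\nu a_AF$. By (C.2), the sums $Z$ of the two lists satisfy

$$1\le Z_A\le(N-1)e^{\varepsilon\omega/2}\le Z_B.$$

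Since $Z/(1+Z)^2$ decreases for $Z\ge1$, we have $a_A\ge a_B$. List A has probability at least $1/4$, so the expected change in $\Pi$ is at most

$$a_BF\left(4\cdot\frac\nu8-2\nu\cdot\frac14\right)=0.$$

The stopped process is therefore a nonnegative supermartingale starting at 3. By Markov's inequality, it reaches 6 with probability at most $1/2$.

Including the condition on the first sample, with probability at least $1/4$ every predictor has $w^Tz\le0$ on B. The oracle of B then receives no votes, and every nonnegative combination of the predictors misranks B as well. Since B has probability $\nu/8=25/\kappa$, this proves Theorem 5. ∎
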